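# Linear-Time Constituency Parsing with a Coarse-to-Fine Dynamic Oracle and Provably Near-Optimal F₁

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic oracles for span-based parsing are optimal for a known gold tree, but a trained parser faces a distribution over gold trees. We show that no dynamic oracle makes the greedy structure-label parser optimal for F₁ in this setting. We then give a parser and an oracle that both run in linear time and that, on every distribution, come within any fixed $\varepsilon$ of the best F₁ of any parser, up to a term that vanishes with the excess training loss. To our knowledge, this is the first such guarantee in linear time. With exact decoding, the parser reaches the optimum using $O(n)$ model evaluations and $O(n^2)$ arithmetic operations. The first bound is tight. The second is tight up to logarithmic factors for dynamic programming, even when the optimal F₁ is arbitrarily close to 1.

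## 1 Introduction

Constituency parsing has long involved a choice between speed and guarantees. A chart parser can estimate the probability of every bracket and search for the best tree (Goodman, 1996). With accurate estimates and the right threshold this maximizes corpus F₁, but it scores $\Theta(n^2)$ spans before its search even begins. Greedy and beam-search parsers run in linear time, with no comparable guarantee.

Cross and Huang (2016) narrowed this gap with a greedy span-based parser and an amortized constant-time dynamic oracle that is optimal for F₁. That optimality belongs to the oracle, which sees the gold tree. It leaves open whether a linear-time parser *trained* with an oracle can be as accurate as a parser with unlimited time. Their experiments suggest a difficulty, since training with exploration raised precision and lowered recall.

We answer this question. Let $F^*$ be the best corpus F₁ of any function from sentences to trees. Our contributions are:

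- A description of what the structure-label oracle teaches. Its ideal learner is optimal for Hamming loss, and no redesign of the oracle makes it optimal for F₁ (Section 2).
- A parsing system that locates the useful spans with $O(n)$ model evaluations (Section 3), and a linear-size chart that nearly contains every tree over those spans (Section 4).
- **The main result:** a dynamic oracle for this system such that, with its threshold set to $F^*/2$, the trained parser satisfies
$$F\ \ge\ F^*-\varepsilon-O(\sqrt\rho+\rho)$$
and runs in time $O(n/\varepsilon^3)$. Here $\rho$ is the excess squared loss per gold bracket, and the constants depend only on $F^*$ and the label inventory (Section 5).
- An unconditional $\Omega(n^2/\log^6 n)$ lower bound for dynamic programs that remove the $\varepsilon$ (Section 6).

We assume no grammar, no independence, and no bound on tree depth. As usual, we charge constant time for a model evaluation once the sentence has been encoded. The main result reduces parsing to regression. It does not assert that a particular network achieves small $\rho$.

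## 2 Greedy Parsing under Ambiguity

### 2.1 Preliminaries and Notations

A sentence $x$ of $n$ words has boundaries $0,\dots,n$. A *span* is a pair $(i,j)$ with $i<j$. Two spans *cross* if they can be written $(i,j)$ and $(p,q)$ with $i<p<j<q$. A non-crossing family of spans on $B\ge2$ boundaries has at most $2B-3$ members.

**Definition 1 (tree).** A *label* is a set of at most $u$ nonterminals, representing a unary chain. We fix a finite inventory of labels that includes $\emptyset$ and a singleton $\{X_0\}$. A *bracket* is a nonterminal paired with a span. A *tree* is a set of brackets whose spans do not cross and whose nonterminals over each span form a label.

An unscored dummy root is understood, so the empty set is a tree. In our counterexamples every bracket has nonterminal $X_0$.

**Definition 2 (corpus F₁).** Let $(x,G)$ be a random sentence and gold tree, with $\mathbb E n<\infty$ and $g=\mathbb E|G|>0$. For a function $h$ from sentences to trees, let
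$$F(h)=\frac{2\,\mathbb E|h(x)\cap G|}{\mathbb E|h(x)|+g},\qquad F^*=\sup_h F(h).$$

This is the limit of the usual test-set score as the test set grows. For a threshold $\theta$, write
$$\mu(b)=\Pr(b\in G\mid x),\qquad W_\theta(t)=\sum_{b\in t}(\mu(b)-\theta),\qquad \Delta_\theta(x)=\max_tW_\theta(t)-\theta\,\mathbb E[\,|G|\mid x].$$
Parts (a) and (b) of the next lemma are the familiar threshold characterization of F-measures (Zhao et al., 2013; Koyejo et al., 2014).

**Lemma 1.**

(a) For every $h$,
$$F(h)-2\theta=\frac{2\,(\mathbb E W_\theta(h(x))-\theta g)}{\mathbb E|h(x)|+g}.\tag{1}$$

(b) $F^*=2\theta$ iff $\mathbb E\Delta_\theta=0$. In that case $F(h)=F^*$ iff $h(x)$ maximizes $W_\theta$ almost surely.

(c) Let $0<\theta<1/2$. Any sentence, with any conditional law for its gold tree, occurs with positive probability in some distribution with $F^*=2\theta$.

*Proof.* Part (a) is a rearrangement. The largest value of the numerator in (1) is $2\mathbb E\Delta_\theta$, attained by sentence-wise maximization, and the denominator lies between $g$ and $g+2u\mathbb En$. This gives (b).

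For (c), add two sentences that each have one possible bracket, of probability $1$ and $\theta$ respectively. Their values of $\Delta_\theta$ are $1-2\theta>0$ and $-\theta^2<0$. Some mixture with positive weight on all three sentences therefore has $\mathbb E\Delta_\theta=0$. ∎

### 2.2 What the Structure-Label Oracle Teaches

The parser of Cross and Huang (2016) keeps a stack of boundaries $\sigma|i|j$. The action **sh** pushes $j+1$, and **comb** deletes $i$. After either action the new top span receives a label, possibly $\emptyset$.

Call $(p,q)\ne(i,j)$ *pending* if $p\ge j$, or if $p\in\sigma|i$ and $q\ge j$. The action **sh** forfeits the pending spans $(p,j)$ with $p<i$. The action **comb** forfeits the spans $(i,q)$ with $q>j$. Every other pending span stays pending or becomes the top span. An action forfeits nothing when it is the only legal one.

Their oracle (their Eqs. 1–2) never forfeits a gold span, and it gives the top span its gold label. In training with exploration the model chooses the configurations, so these are independent of $G$ given $x$. The minimizer of the log loss is then the conditional law of the oracle's target given $x$. The *ideal greedy parser* takes the most probable target under this law, preferring $\emptyset$ in label ties.

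**Proposition 1.** However the oracle breaks its structural ties, the ideal greedy parser gives every span a most probable label. It therefore minimizes the expected number of mislabeled spans.

*Proof.* Suppose some nonempty label is strictly more probable than $\emptyset$ at $s$. Then $s$ is a gold span with probability above $1/2$. Whenever an action would forfeit $s$, the other action is the target with probability above $1/2$. So $s$ reaches the top of the stack and is labeled optimally. Every other span receives $\emptyset$, whether or not it is visited. ∎

Thus this parser outputs only spans of probability above $1/2$, whereas Lemma 1 gives positive weight to all brackets above $F^*/2$. This agrees with the observed loss of recall.

### 2.3 No Oracle Makes the Greedy Parser Optimal

One might hope to repair the oracle with better costs. The following definition covers all such repairs.

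**Definition 3 (questions).** A *question* about $x$ is a real function $q$ of the gold tree, and its *answer* is $\mathbb E[q(G)\mid x]$. An *ideally trained parser* is a deterministic procedure that knows $x$ and $\theta$, and learns about the distribution only by asking questions, possibly adaptively.

An oracle that computes targets or costs from the configuration and the gold tree supplies a constant number of questions per step.

**Theorem 1.** Let $0<\theta<1/2$ and $n\ge2d+5$. Suppose that, on some sentence of length $n$, an ideally trained parser always asks at most $d$ questions either (i) before acting at the stack $0|1|2$ of the structure-label system, or (ii) in total. Then it has $F<F^*$ on some distribution with $F^*=2\theta$.

*Proof.* Let
$$A=\{(0,2)\}\cup\{(2,r):d+5\le r\le2d+5\},\qquad B=\{(1,q):3\le q\le d+4\}.$$
Each family is non-crossing, and every span of $A$ crosses every span of $B$. Call $(0,2)$ and $(1,3)$ their *anchors*. Each family has $d+1$ other spans.

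Fix $0<\gamma<1/2-\theta$. Define a law $P$ by choosing a family with a fair coin and keeping its spans independently, the anchor with probability $2(\theta+\gamma)$ and the others with probability $2\theta$. Under $W_\theta$, the anchors weigh $\gamma$ and the other spans of $A\cup B$ weigh $0$.

Run the parser on $P$. After at most $d$ questions it has excluded the anchor of some family $S\in\{A,B\}$. Indeed, **sh** forfeits $(0,2)$, **comb** forfeits $(1,3)$, and no output contains both. For a vector $v$ indexed by the non-anchors of $S$, let
$$P_v=P+\sum_s v_s\,(\delta_S-\delta_{S\setminus\{s\}}),$$
where $\delta_t$ is the point mass at $t$. For small $v$ this is a probability law. It adds $v_s$ to $\mu(s)$ and changes no other marginal.

Preserving the answers imposes at most $d$ homogeneous linear equations on $d+1$ unknowns. Take a small nonzero solution, with its sign chosen so that $\beta=\sum_s\max(v_s,0)>0$. On $P_v$ the parser excludes the same anchor, so its tree weighs at most $\max(\beta,\gamma)$. The optimum is $\beta+\gamma$. Now apply Lemma 1(b) and (c). ∎

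An optimal parser must therefore ask $\Omega(n)$ questions before its first commitment. We next show that $O(n)$ questions suffice for the entire parse.

## 3 Parsing System

Our parser first decides roughly where the two ends of a span lie, and then refines both ends together.

**Definition 4 (cells).** At level $\ell=0,\dots,\lceil\log_2(n+1)\rceil$, divide the boundaries into $B_\ell=\lceil(n+1)/2^\ell\rceil$ consecutive *blocks* of size $2^\ell$, the last possibly shorter. For blocks $I\le J$, the spans $(i,j)$ with $i\in I$ and $j\in J$ form a *cell*, provided there are any.

The top level has one cell. Each cell splits into at most four cells of the level below, and a level-0 cell is a single span.

**Lemma 2.** At level $\ell$, a tree meets fewer than $3B_\ell$ cells and has fewer than $2^{\ell+1}$ spans in each.

*Proof.* The pairs $I<J$ met by the tree are non-crossing, since crossing pairs would give crossing spans. So there are fewer than $2B_\ell$ of them, besides at most $B_\ell$ cells with $I=J$.

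If $I<J$, the tree's spans in the cell are nested. They have distinct lengths, and at most $2^{\ell+1}-1$ lengths are possible. If $I=J$, they form a non-crossing family on at most $2^\ell$ boundaries. ∎

A *model* supplies scores $\hat p(C)\in[0,1]$ for cells and $\hat\mu(b)\in[0,1]$ for brackets. A cell is described by four boundaries, so it can be presented to a network through a constant number of span features. Given $0<\theta\le1/2$ and $0<\varepsilon\le1$, the parser works in three steps.

1. **Search.** Keep the top cell. At each lower level $\ell$, score the children of the kept cells. Keep the best $k_\ell=\lceil6B_\ell/\theta\rceil$ of them, or all if there are fewer, and *drop* the rest.
2. **Label.** Score all brackets over each kept span $s$, and choose a label $A$ attaining
$$\hat w(s)=\max_A\sum_{X\in A}(\hat\mu(X,s)-\theta)\in[0,u].$$
The spans with $\hat w(s)>0$ are the *candidates*.
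3. **Decode.** Select non-crossing candidates by Theorem 2 below, with weights $\hat w/u$ and accuracy $\eta=\varepsilon\theta/(4u)$. Output them with their labels.

Since $\sum_\ell B_\ell=O(n)$, the parser makes $O(n/\theta)$ model evaluations.

We also allow $\varepsilon=0$, meaning that step 3 is exact. For $m$ candidates this takes $O(n+m^2)$ time by the standard dynamic program, which processes the candidates by increasing length and scans the interior of each (Supowit, 1987).

## 4 Linear-Size Charts

This section solves the decoding problem for arbitrary spans and weights.

**Theorem 2.** Given $m$ spans with weights in $[0,1]$ and $0<\eta<1$, one can find a non-crossing subset whose weight is within $\eta m$ of the maximum, deterministically, in time $O(n+m/\eta^3)$.

We restrict CKY to a linear number of rules that do not depend on the weights. We then show that every non-crossing subset becomes derivable after a few deletions.

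### 4.1 Deductive System

Give each span an opening and a closing *token*, and sort the $N=2m$ tokens by boundary. At a common boundary, put closing tokens first, shorter spans before longer, and then opening tokens, longer spans before shorter. Number the tokens $0,\dots,N-1$. Each span becomes an *arc* between two tokens. Arcs share no tokens, and they cross exactly when their spans do.

**Definition 5 (windows and grains).** Let $K=\lceil40/\eta\rceil$. At level $\ell\ge0$, divide the tokens into consecutive *windows* of length $K\cdot32^\ell$, and also into consecutive *grains* of length $16^\ell$, truncating both at $N$. The top level $L$ is the first with a single window. Grains of level $-1$ are single tokens.

Each window is a union of grains of its level. Both partitions become coarser as $\ell$ grows.

Some pairs of level-$\ell$ windows are declared *live*. Section 4.3 chooses them so that:

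- every pair $(I,I)$ is live;
- every pair joined by at least $16^\ell$ input arcs is live;
- at most $m/16^\ell$ pairs of distinct windows are live.

For a live pair $(I,J)$ at level $\ell$, let $U(I,J)$ consist of the ends $a,b$ of all level-$(\ell-1)$ grains $[a,b)\subseteq I\cup J$. The chart $f$ is the least function satisfying these rules:

| rule | inequality | condition |
|---|---|---|
| empty | $f(i,j)\ge0$ | $i\le j$ |
| arc | $f(p,q+1)\ge w(p,q)+f(p+1,q)$ | $(p,q)$ an input arc |
| split | $f(i,j)\ge f(i,k)+f(k,j)$ | $i<k<j$ in one set $U(I,J)$ |

By induction on length, $f(i,j)$ is the weight of a non-crossing set of arcs within the tokens $[i,j)$. The decoder returns such a set for $f(0,N)$.

### 4.2 Correctness

Fix a non-crossing set $T$ of input arcs. An arc is *long* at level $\ell$ if its tokens lie in different level-$\ell$ windows. The arcs of $T$ joining two given distinct windows are nested.

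**Definition 6 (corners).** For each pair of distinct level-$\ell$ windows joined by $T$, the tokens of the outermost and innermost joining arcs of $T$ are *level-$\ell$ corners*. Let $Z_\ell$ be the union, over all $\ell'\ge\ell$, of the level-$\ell'$ grains that contain a level-$\ell'$ corner.

Obtain $T'$ from $T$ by deleting every arc that has a token in $Z_0$, and every arc that joins a non-live pair at some level.

**Lemma 3.** $|T\setminus T'|\le\eta m$.

*Proof.* The pairs of distinct level-$\ell$ windows joined by $T$ are non-crossing, so there are at most $2N/(K32^\ell)$ of them. Each accounts for at most $4\cdot16^\ell$ deletions through its corners, and for fewer than $16^\ell$ more if it is not live. The total is at most
$$\sum_{\ell\ge0}\frac{10N}{K2^\ell}=\frac{40m}{K}\le\eta m.\qquad∎$$

**Definition 7 (segments).** For $\ell\ge0$, a *level-$\ell$ segment* is a maximal interval of tokens that lies in one level-$\ell$ window and avoids $Z_\ell$. The segments of level $-1$ are the single tokens outside $Z_0$. Two distinct segments of one level are *partners* if an arc of $T'$ joins them.

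Every segment is a union of grains of its level. Below the top level, it lies inside a segment of the next level. At each level the segments cover all tokens of $T'$. At level $L$ the only segment is $[0,N)$.

**Lemma 4.** Every segment has at most one partner, and the partner pairs of a level do not cross. For $\ell\ge0$, partners lie in a live pair of windows.

*Proof.* Crossing partner pairs would give crossing arcs. Level $-1$ is immediate, so let $\ell\ge0$. We use the following observation.

(∗) Between two distinct segments of one window lies a token of a long arc of $T$ that has both its tokens in $Z_\ell$.

To see this, take a token of $Z_\ell$ between the segments. It belongs to a level-$\ell'$ grain containing a level-$\ell'$ corner, for some $\ell'\ge\ell$. That grain avoids both segments, so it lies between them. The corner's arc is long at level $\ell'$, hence at level $\ell$, and both its tokens are level-$\ell'$ corners.

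An arc of $T'$ joining two segments of one window would cross the arc given by (∗). So partners lie in different windows, and these form a live pair by the definition of $T'$.

Now suppose that arcs $e,e'\in T'$ join a segment $A$ in window $I$ to two different partners.

*Case 1: both partners lie in one window $J$.* By (∗), some long arc with both tokens in $Z_\ell$ has a token between the $J$-tokens of $e$ and $e'$. It crosses neither $e$ nor $e'$, and it must leave $J$. Its other token therefore lies between their $I$-tokens, and so in $A$. But $A$ avoids $Z_\ell$.

*Case 2: $e$ ends in $J$ and $e'$ ends in another window $J'$.* The outermost and innermost arcs of $T$ joining $I$ to $J$ have their tokens in $Z_\ell$. So $e$ lies strictly between these two arcs, and all of $A$ lies between their $I$-tokens. Since $e'$ crosses neither of them, it ends in $I$ or $J$, a contradiction. ∎

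For a set $P$ of tokens, let $w(P)$ be the weight of the arcs of $T'$ with both tokens in $P$.

**Lemma 5.** At every level:

(i) a segment $P=[a,b)$ with no partner satisfies $f(a,b)\ge w(P)$;

(ii) partners $[a,b)$ and $[c,d)$, with $b\le c$ and union $P$, satisfy $f(a,d)\ge w(P)+f(b,c)$.

*Proof.* At level $-1$ these are the empty and arc rules. Let $\ell\ge0$, and call the level-$(\ell-1)$ segments inside $P$ *pieces*. By Lemma 4, no arc of $T'$ leaves $P$, so the partner of a piece is a piece. Thus $w(P)$ is the sum of the weights of the unpartnered pieces and the partner pairs. In case (ii) with $b<c$, treat $[b,c)$ as one more unpartnered piece, of weight $f(b,c)$.

The ends of the pieces and of $P$ all lie in one set $U(I,J)$. Hence $f$ is nonnegative and superadditive on these points. Call an interval $[i,j)$ between two such points *closed* if it contains each piece that it meets, together with that piece's partner. We claim that $f(i,j)$ is then at least the total weight inside, and we prove this by induction on the number of pieces inside.

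With no pieces, the claim is $f\ge0$. Otherwise let $[r,s)$ be the first piece. If it has no partner, use $f(i,j)\ge f(r,s)+f(s,j)$ and (i) at level $\ell-1$. If its partner is $[r',s')$, then (ii) at level $\ell-1$ gives
$$f(i,j)\ge f(r,s')+f(s',j)\ge w\big([r,s)\cup[r',s')\big)+f(s,r')+f(s',j).$$
In both cases the remaining intervals have fewer pieces, and they are closed because partner pairs do not cross. This proves the claim. Apply it to $[a,b)$ in case (i) and to $[a,d)$ in case (ii). ∎

At level $L$, Lemma 5 says that $f(0,N)$ is at least the weight of $T'$. Taking $T$ optimal and using Lemma 3 gives the accuracy claimed in Theorem 2.

### 4.3 Implementation and Complexity

Give each arc $(p,q)$ the key obtained by interleaving the base-32 digits of $\lfloor p/K\rfloor$ and $\lfloor q/K\rfloor$. The keys can be computed from one table of size $O(N)$. They are integers of magnitude $O(N^2)$, so they can be radix-sorted in linear time.

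In the sorted list, the arcs of any window pair, at any level, form a contiguous run. At level $\ell$, declare live the pairs $(I,I)$ and the window pair of every $16^\ell$-th arc in the list. This meets all three requirements of Section 4.1.

For $\ell\le L$ there are $O(m/16^\ell)$ live pairs, each with $|U(I,J)|=O(K2^\ell)$. The number of split rules is therefore
$$\sum_\ell O\big(m\,16^{-\ell}K^3\,8^\ell\big)=O(mK^3).$$
We store only the items that occur in arc or split rules. Radix sorting identifies equal items and orders them by length, after which each rule is applied once. This completes the proof of Theorem 2. ∎

## 5 Dynamic Oracle

### 5.1 Cell and Label Oracles

To train on $(x,G)$, run steps 1 and 2 with the current model. The oracle supplies a target for everything that is scored, however far the search has strayed from $G$:
$$y(C)=\mathbf 1[G\text{ has a span in }C],\qquad y(b)=\mathbf 1[b\in G].$$
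The training loss is
$$\sum_{C\text{ scored}}2^{\ell(C)}(\hat p(C)-y(C))^2+\sum_{b\text{ scored}}(\hat\mu(b)-y(b))^2,\tag{2}$$
where $\ell(C)$ is the level of $C$.

Let $p(C)=\mathbb E[y(C)\mid x]$, and write $e(C)=\hat p(C)-p(C)$ and $e(b)=\hat\mu(b)-\mu(b)$.

**Definition 8 (excess loss).** Let
$$R_{\rm cell}=\sum_{C\text{ scored}}2^{\ell(C)}e(C)^2,\qquad R_{\rm lab}=\sum_{b\text{ scored}}e(b)^2,\qquad \rho=\frac{\mathbb E[R_{\rm cell}+R_{\rm lab}]}{g}.$$

The scored items depend only on $x$ and the model. So $\rho g$ is exactly the expected loss (2) of the model minus that of the true probabilities on the same items. Nothing is required of the model on items that it does not visit.

### 5.2 Correctness

We first show that every search error is paid for by regression error.

**Lemma 6.** Let $t$ be any tree, and let $t'$ consist of its brackets over kept spans. Then
$$W_\theta(t)-W_\theta(t')\le\frac{2u}{\theta}R_{\rm cell}.$$

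*Proof.* Each span that is not kept lies in exactly one dropped cell $C$, and its brackets have $\mu\le p(C)$. By Lemma 2, a dropped cell at level $\ell$ contributes at most $u2^{\ell+1}\max(p(C)-\theta,0)$ to the difference.

Fix $\ell$, and suppose that $a>0$ dropped cells have $p>\theta$. Then exactly $k_\ell$ cells were kept. Taking expectations in Lemma 2 gives $\sum_Cp(C)<3B_\ell$, so fewer than $k_\ell$ cells of this level have $p>\theta/2$. At least $a$ kept cells therefore have $p\le\theta/2$. Match each of the $a$ dropped cells $C$ with a different such kept cell $C'$.

Put $z=p(C)-\theta$. Since $\hat p(C')\ge\hat p(C)$, we have $|e(C)|+|e(C')|\ge z+\theta/2$. Hence
$$2\theta z\le(z+\theta/2)^2\le2\big(e(C)^2+e(C')^2\big).$$
The contribution of $C$ is thus at most $(2u/\theta)\,2^\ell\,(e(C)^2+e(C')^2)$. Sum over the matched pairs and the levels. ∎

We can now prove the main result.

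**Theorem 3.** For every distribution, every model, every $0<\theta\le F^*/2$ and every $0\le\varepsilon\le1$, the parser $\hat h$ of Section 3 satisfies
$$F(\hat h)\ \ge\ 2\theta-\varepsilon-2\sqrt{\rho/\theta}-4u\rho/\theta.$$
It makes $O(n/\theta)$ model evaluations. For $\varepsilon>0$, its worst-case time is $O(n/(\theta^4\varepsilon^3))$.

*Proof.* Let $t^*$ be the output of an optimal parser, which exists by Lemma 1(b). Since $F^*\ge2\theta$, Eq. (1) gives $\mathbb EW_\theta(t^*)\ge\theta g$. Also $2\theta\le F^*\le2g/(\mathbb E|t^*|+g)$, so $\mathbb E|t^*|\le g/\theta$.

Let $\hat t=\hat h(x)$, let $t'$ be the part of $t^*$ over kept spans, and let $m$ be the number of candidates. Each candidate carries a bracket with $\hat\mu>\theta$, and that bracket has $\mu\ge\theta/2$ or $|e|>\theta/2$. Therefore
$$m\le\frac2\theta\,\mathbb E[\,|G|\mid x]+\frac4{\theta^2}R_{\rm lab}.\tag{3}$$

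Let $\hat W$ denote $W_\theta$ with $\hat\mu$ in place of $\mu$. The value $\hat W(t')$ is at most the optimum of the decoding problem, so Theorem 2 gives $\hat W(t')-\hat W(\hat t)\le\varepsilon\theta m/4$. All brackets of $t'$ and $\hat t$ were scored. Applying Cauchy–Schwarz on their symmetric difference gives
$$W_\theta(t')-W_\theta(\hat t)\le\frac{\varepsilon\theta m}{4}+\sqrt{(|t^*|+|\hat t|)\,R_{\rm lab}}.\tag{4}$$

Combine (3), (4) and Lemma 6, using $\varepsilon\le2u$. Taking expectations and applying Cauchy–Schwarz again, we obtain
$$\theta g-\mathbb EW_\theta(\hat t)\le\frac{\varepsilon g}{2}+\frac{2u\rho g}{\theta}+\sqrt{(\mathbb E|t^*|+\mathbb E|\hat t|)\,\rho g}.$$
Let $D=\mathbb E|\hat t|+g$. Then $g\le D$ and $\mathbb E|t^*|+\mathbb E|\hat t|\le D/\theta$. Multiplying by $2/D$ and using (1) gives the stated bound.

Steps 1 and 2 take $O(n/\theta)$ time with linear-time selection. Step 3 has $m\le k_0=O(n/\theta)$ and $\eta=\varepsilon\theta/(4u)$, so Theorem 2 gives the running time. ∎

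The threshold is a single hyperparameter, and a grid of spacing $\varepsilon/2$ contains a value that costs at most a further $\varepsilon$. With $\theta=F^*/2$ and $\varepsilon=\rho=0$, the parser attains $F^*$ exactly. Together with Theorem 1, this gives:

**Corollary 1.** For every fixed $F^*\in(0,1)$, $\Theta(n)$ questions per sentence are necessary and sufficient for optimal F₁.

The guarantee also applies directly to training with exploration, in the manner of Ross et al. (2011).

**Corollary 2.** Suppose an online learner is trained with loss (2) on $T$ independent examples, and has expected regret $o(T)$ against the true probabilities. If $0<\theta\le F^*/2$, the expected average F₁ of its successive parsers is at least $2\theta-\varepsilon-o(1)$.

*Proof.* Each example is independent of the model that parses it, so the expected regret is $g\sum_{i\le T}\mathbb E\rho_i$. Average Theorem 3 over the rounds and apply Jensen's inequality. ∎

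### 5.3 Implementation and Complexity

The oracle builds the tree of cells met by $G$ from the bottom up. It passes from one level to the next by halving block indices and removing duplicates with a radix sort. By Lemma 2, this costs $O(B_\ell)$ at level $\ell$, and $O(n)$ overall.

Each kept cell carries a pointer into this tree, or a null pointer, so each target costs $O(1)$ time. Training never calls the decoder, and takes $O(n/\theta)$ time per sentence.

## 6 The Cost of Exact Decoding

At $\theta=1/2$, spans of positive true weight never cross, and decoding is trivial. Good parsers have $F^*/2$ close to $1/2$, so one might expect exact decoding to stay nearly linear. For dynamic programming, it does not.

A *max-plus circuit* starts from span weights and real constants, and applies binary $\max$ and $+$ gates. This covers every chart whose rules depend on the candidate spans but not on their weights, including that of Section 4. Let $\mathrm{OPT}(w)$ be the maximum weight of a non-crossing set.

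**Theorem 4.** Fix $0<\theta<1/2$. There is a $\delta>0$ such that, for infinitely many $n$, some set $S$ of $O(n)$ spans has the following properties.

(a) Every $w\in(0,\delta)^S$ equals $\mu-\theta$ on $S$ for a sentence in a distribution with $F^*=2\theta$, with all other brackets of that sentence having probability zero.

(b) Every max-plus circuit computing $\mathrm{OPT}$ on $(0,\delta)^S$ has $\Omega(n^2/\log^6n)$ gates.

The difficulty lies in (a). We must encode a hard graph problem using spans that can all have probability close to $1/2$.

### 6.1 Construction

Let $V=2^r$ with $r\ge1$. Take layers $0,\dots,2r+1$, each a copy of $\{0,1\}^r$. Between consecutive layers, each string of length $r+1$ gives an edge from its length-$r$ prefix to its length-$r$ suffix. A *round trip* is a path from a state in the first layer to the same state in the last. Round trips correspond to the $2V^2$ binary strings of length $2r+1$, and the edges of a round trip are the cyclic substrings of length $r+1$.

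**Lemma 7.** If a round trip $c$ uses only edges of round trips $a$ and $b$, then $c\in\{a,b\}$.

*Proof.* Otherwise $c$ differs from $a$ at some position and from $b$ at some position. One cyclic substring of length $r+1$ covers both positions, and that edge of $c$ belongs to neither $a$ nor $b$. ∎

**Lemma 8.** Any permutation of $2V$ items can be performed in $O(r^2)$ rounds, each of which reverses some disjoint intervals.

*Proof.* A binary sequence of length $2^j$ can be sorted in $j$ rounds. Sort its halves in parallel, and then reverse the interval formed by the ones of the first half and the zeros of the second. Use this to move each item to its destination half, and recurse on both halves in parallel. ∎

Choose $k$ with $k/(2k+1)>\theta$, and let $\delta=k/(2k+1)-\theta$. We lay out the graph on boundaries $1,\dots,n-1$, divided into consecutive *zones* $0,\dots,M+1$.

Between consecutive zones run $2V$ *wires*. The $i$-th departure from the left in zone $z$ is joined by a span to the $i$-th arrival from the right in zone $z+1$. These spans form a nested *bundle* $\Gamma_z$. There are two kinds of zones.

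- A **state zone** represents a layer and has one boundary per state. Two consecutive wires arrive at each boundary and two depart from it, except that the first zone has no arrivals and the last has no departures.
- A **routing zone** performs one round of reversals. It allots boundaries to the wires in their left-to-right order. A wire that is left alone gets one boundary, where it arrives and departs. An interval of $j$ wires to be reversed gets $2k$ consecutive *stations* of $j$ boundaries each. These wires arrive at the first station and depart from the last, and consecutive stations are joined by nested bundles of $j$ spans. The $2k-1$ station bundles together reverse the order.

Between consecutive state zones, put the same positive even number $O(r^2)$ of routing zones. Each $\Gamma_z$ mirrors the whole order, which maps intervals to intervals. By Lemma 8, we can therefore route the wires so that they realize exactly the edges of the layered graph. The number $M+1$ of bundles $\Gamma_z$ is a product of two odd numbers, so $M$ is even.

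Place the $a$-th state at boundary $a$ in the first zone, and at boundary $n-a$ in the last. Let $S$ consist of all wire spans and the *outer spans* $q_a=(a,n-a)$ for $1\le a\le V$. Then $V\le n=O(Vr^3)$ and $|S|\le3n$.

### 6.2 Correctness

*Proof of Theorem 4(a).* Spans in the same bundle do not cross, and neither do two outer spans. The possible crossings are as follows.

- $\Gamma_z$ crosses $\Gamma_{z'}$ only if $|z-z'|=1$.
- The outer spans cross only $\Gamma_0$ and $\Gamma_M$.
- A station bundle crosses only spans with an end in one of its two stations. These belong to the bundles just before and after it along its wires.

Color the spans modulo $2k+1$. Give $\Gamma_z$ color $0$ for even $z$ and color $1$ for odd $z$, and give the outer spans color $1$. Color each chain of station bundles $2,3,\dots,2k$, starting at the end next to color $1$. Then crossing spans always have colors differing by $\pm1$.

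Choose $c$ uniformly modulo $2k+1$, and take all spans colored $c,c+2,\dots,c+2k-2$. They form a tree that contains each span of $S$ with probability $k/(2k+1)=\theta+\delta$. Deleting spans independently lowers the marginals to $\theta+w$. Now apply Lemma 1(c). ∎

**Lemma 9.** There is a positive weight vector $w_0$ whose optimal non-crossing sets have indicator vectors forming a set $\mathcal A$ of size $2V^2$, such that $\mathcal A$ contains no sumset $P+Q$ with $|P|,|Q|\ge2$.

*Proof.* Give the word between boundaries $i$ and $i+1$ *mass* $2^i$. The mass of a span, or of a family of disjoint spans, is the total mass of the words it covers. This mass determines the set of covered words.

A wire span $s$ lies within two consecutive zones, at most one of which is a state zone. Within these zones, a chain of abutting wire spans is part of one wire and has an end in a routing zone. So the chain is determined by its two ends. It follows that distinct families of disjoint wire spans properly contained in $s$ have distinct masses, and that none of them covers $s$. Let $\Phi(s)$ be the one of greatest mass, possibly empty. Define
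$$w_0(s)=\mathrm{mass}(s)-\mathrm{mass}(\Phi(s))>0,\qquad H(s)=\{s\}\cup\bigcup_{s'\in\Phi(s)}H(s').$$
By induction on length, $H(s)$ is the unique heaviest non-crossing set that contains $s$ and lies inside $s$, and its weight is $\mathrm{mass}(s)$.

Set $w_0(q_a)=2^{a-1}+2^{n-a}$. Then $q_1,\dots,q_a$ together weigh as much as the words outside $q_a$.

Consider a non-crossing set whose innermost outer span is $q_a$. All its wire spans lie inside $q_a$, since any other wire span crosses $q_a$. Its weight is therefore at most the mass of the sentence. Equality holds exactly for the sets
$$\{q_1,\dots,q_a\}\cup\bigcup_{s\in c}H(s),$$
where $c$ is a chain of wire spans from $a$ to $n-a$, that is, a round trip. A set with no outer span weighs less, because it does not cover the first word. So the optimal sets correspond to the round trips.

On the wire coordinates, the indicator vector of such a set is $\sum_{s\in c}\mathbf 1_{H(s)}$. The vectors $\mathbf 1_{H(s)}$ are linearly independent, being triangular when ordered by span length.

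Suppose $\{v,v'\}+\{y,y'\}\subseteq\mathcal A$. We have $(v+y)+(v'+y')=(v+y')+(v'+y)$. By linear independence, the round trip of $v+y'$ uses only edges of the round trips of $v+y$ and $v'+y'$. By Lemma 7 it equals one of them, so $y=y'$ or $v=v'$. ∎

*Proof of Theorem 4(b).* Scale $w_0$ into $(0,\delta)^S$. Attach a finite set $P_v$ of integer vectors to each node $v$ of the circuit. A variable gets its unit vector, and a constant gets $\{0\}$. A sum gate gets the sumset of its inputs' sets. A max gate gets the union of the sets of those inputs that attain the maximum at $w_0$.

By induction, for $w$ near $w_0$, the value of $v$ is its value at $w_0$ plus $\max_{a\in P_v}a\cdot(w-w_0)$. The same formula holds for $\mathrm{OPT}$ with the set $\mathcal A$. So the output's set has the same convex hull as $\mathcal A$. The members of $\mathcal A$ are 0/1 vectors, so they are all vertices of this hull and are its only integer points. Hence the output's set is $\mathcal A$.

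Call $v$ *rich* if $|P_v|\ge2$. By Lemma 9, a rich node has at most one vector $y_v$ with $P_v+y_v\subseteq\mathcal A$. Given $a\in\mathcal A$, walk down from the output through rich nodes, maintaining $a\in P_v+y_v\subseteq\mathcal A$.

- At a sum gate, some input is rich. Move to it, adding the other input's contribution to the offset.
- At a max gate, choose a contributing input $v'$ with $a-y_v\in P_{v'}$. Move to $v'$ if it is rich, and stop otherwise.

Variables and constants are not rich, so the walk stops at a max gate $v$. There $a$ equals $y_v$ plus the only element of $P_{v'}$, so the pair $(v,v')$ determines $a$. The circuit therefore has at least $|\mathcal A|/2=V^2=\Omega(n^2/\log^6n)$ max gates. ∎

## 7 Related Work

Dynamic oracles originate in dependency parsing (Goldberg and Nivre, 2013). Besides that of Cross and Huang (2016), constituency oracles were given by Coavoux and Crabbé (2016), Stern et al. (2017), and Fernández-González and Gómez-Rodríguez (2018). Their correctness results concern a known gold tree. Policy-gradient training (Fried and Klein, 2018) falls outside Theorem 1, because its targets depend on the learned policy. Chart constraints (Roark and Hollingshead, 2009), beam search with dynamic programming (Hong and Huang, 2018) and tagging (Kitaev and Klein, 2020) give fast parsers whose accuracy is established empirically.

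That majority constituents never cross was used by Henderson and Brill (1999). Proposition 1 adds that the greedy parser finds them. Theorem 1 uses a dimension argument in the style of Ramaswamy and Agarwal (2016). Regret bounds for thresholded F-measures without a tree constraint were proved by Kotłowski and Dembczyński (2015).

Our cell targets are those of probabilistic label trees (Jasinska et al., 2016), and Zhuo et al. (2020) study training such trees under beam search. The general cost bound for label trees (Busa-Fekete et al., 2019) would be $O(n\log n)$ here. Lemma 2 removes the logarithm.

Theorem 2 is closest to work on RNA folding and Dyck edit distance. Saha (2017) restricts CKY split points to obtain additive error $\varepsilon n$ in time $\tilde O(n^2/\varepsilon)$. Das et al. (2022) decompose a non-crossing alignment into rounded pairs of windows. Our segments apply that idea at all scales at once, and keeping only the live pairs makes the chart linear.

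In Section 6, the overlapping substrings follow the clique-to-cycle reduction of Lincoln et al. (2018), and Lemma 8 follows Pinter and Skiena (2002). The final gate count is the Sidon-set method (Schnorr, 1976; Gashkov and Sergeev, 2012; Jukna, 2016). The new step is the realization of this structure by spans whose marginals are arbitrarily close to $1/2$.

## 8 Conclusion and Future Work

An oracle that is optimal for every gold tree need not teach an F₁-optimal parser, and for the greedy structure-label system no oracle does. A coarse-to-fine oracle does so with linearly many model evaluations. Decoding is then linear for any fixed tolerance, while exact dynamic programming is nearly quadratic for every $F^*\in(0,1)$.

We have run no experiments, and the constants in Theorem 2 are large. At treebank sentence lengths, the version with exact decoding is the natural one to test. It remains open whether the $\varepsilon^{-3}$ dependence can be substantially reduced, and whether similar guarantees hold for discontinuous constituents.
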